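# Uncomputable rates of convergence of relaxed alternating projections for two polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact linear rate of the partial relaxed alternating projection map $S_\mu=P_A((1-\mu)\operatorname{Id}+\mu P_B)$, $0<\mu\le2$, for closed convex cones $A,B\subset\mathbb R^n$ that meet only at the origin, at an angle $\theta$. If $\mu\le 2/(1+\sin^2\theta)$, the rate is $1-\mu\sin^2\theta$ and it is attained. Immediately beyond this threshold the rate can be uncomputable. More precisely, let $\mu$ and $\sin^2\theta$ be rational with $0<1-\mu\sin^2\theta<\mu-1$. Then the rates of pairs of rational polyhedral cones with angle $\theta$ are exactly the upper semicomputable numbers in $[1-\mu\sin^2\theta,\mu-1]$. In the same range it is undecidable whether the rate is attained, even when its value is known. Both results hold already for a subspace and a cone given by sign and zero constraints on the coordinates. We also classify the rates of gradient descent, with the classical optimal step size, on strongly convex rational least squares problems for homogeneous linear equations and inequalities.

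**2020 Mathematics Subject Classification:** Primary 65K05, 03D78; Secondary 47H09, 65F10, 90C25.

## 1 Introduction

This paper concerns exact rates of linear convergence of projection methods for two sets. Bauschke, Bello Cruz, Nghia, Phan and Wang [1] ask what the smallest rate of an iteration is, and when it is attained. For matrix powers they answer both questions through the subdominant eigenvalues and their semisimpleness. For two subspaces they apply this to the *partial relaxed alternating projection* map

$$S_\mu=P_A\big((1-\mu)\operatorname{Id}+\mu P_B\big).$$

Its rate is $\max\{1-\mu\sin^2\theta_F,\ \mu\sin^2\theta_p-1\}$, where $\theta_F$ and $\theta_p$ are the Friedrichs angle and the largest principal angle, and this rate is attained. They close by proposing the study of $S_\mu$ for more general sets.

Further exact rates for subspaces were obtained in [2, 5]. For nonlinear problems, sharp local rates are usually derived by identifying a face or a manifold and then returning to matrices [6, 8]. Identification can fail even for polyhedra [6]. One is thus led to ask whether an exact theory exists without it.

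We answer this for two cones with $A\cap B=\{0\}$ and angle $\theta$. Let $0<\mu\le2$ and $\lambda=1-\mu\sin^2\theta$.

- If $\lambda\ge\mu-1$, the rate is $\lambda$ and it is attained (Theorem 2.3). This part is elementary.
- If $0<\lambda<\mu-1$ and both numbers are rational, the rates of rational polyhedral pairs are exactly the upper semicomputable numbers in $[\lambda,\mu-1]$ (Theorem 5.2).
- In this second range, no algorithm computes the rate to a requested accuracy, and no algorithm decides whether a known rate is attained (Theorem 5.3).

So uncomputability occurs for every rational $\mu\in(1,2]$, and it affects rates close to $1$ when $\mu$ is close to $2$. In our examples $A$ is a subspace and $P_B$ acts coordinatewise. The method is then gradient descent on a convex function.

The closest earlier work comes from dynamics and computation. Stability of saturated linear systems is undecidable [3], and we use the standard encoding of stacks by real numbers [3, 9, 11]. Upper semicomputable numbers appear as entropies in the theorem of Hochman and Meyerovitch [7]. From them we borrow the idea of displaying digits with dyadic frequencies while a machine rejects numbers that are too large. Binary counters serve as clocks in simulations by symmetric Hopfield networks [10], which last for a bounded time.

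The new difficulty is that our maps are contractive *gradient* maps, so every coupling between variables acts in both directions. Such a map has to compute forever, lose almost nothing against the bound $\mu-1$, and have no other orbit that converges more slowly.

Section 2 proves the bounds that hold for all cones. Section 3 builds gradient maps that act as clocks, and Section 4 builds piecewise linear maps with prescribed growth. Section 5 couples the two and proves the main results. Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $P_C$ is the projection onto $C$. We write $t_+=\max\{t,0\}$, coordinatewise for vectors, and $(G\oplus Q)(x,z)=(Gx,Qz)$. "Homogeneous" means positively homogeneous. A subspace or polyhedral cone is *rational* if it has rational generators. A *coordinate cone* is a set $\mathbb R^p\times\mathbb R_+^q\times\{0\}^r$.

## 2 The convergence rate for two cones

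We first carry the notions of [1] over to homogeneous maps.

**Definition 2.1 (rate).** Let $\Phi$ be a continuous homogeneous self-map of a nonzero closed cone in $\mathbb R^n$. Let $\|\Phi\|$ be the maximum of $\|\Phi x\|$ over the unit vectors of that cone. The *rate* of $\Phi$ is

$$\gamma(\Phi)=\lim_{k\to\infty}\|\Phi^k\|^{1/k}=\inf_{k\ge1}\|\Phi^k\|^{1/k}.$$

It is *attained* if $\|\Phi^k\|=O(\gamma(\Phi)^k)$.

The two expressions agree by submultiplicativity. An attained rate below $1$ is an optimal convergence rate in the sense of [1]. We regard $S_\mu$ as a self-map of $A$.

**Definition 2.2 (angle).** For closed convex cones $A\ne\{0\}$ and $B$, define $\theta\in[0,\pi/2]$ by

$$\cos\theta=\max\{\|P_Bx\| : x\in A,\ \|x\|=1\}.$$

Thus $\langle a,b\rangle\le\cos\theta\,\|a\|\|b\|$ for $a\in A$, $b\in B$, and $\theta>0$ if and only if $A\cap B=\{0\}$. For $\mu=1$ the next result is essentially known; compare [4].

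**Theorem 2.3 (bounds from the angle).** *Let $A\neq\{0\}$ and $B$ be closed convex cones in $\mathbb R^n$ with angle $\theta>0$. Let $0<\mu\le2$ and $\lambda=1-\mu\sin^2\theta$. Then*

$$\lambda\le\gamma(S_\mu)\le\|S_\mu\|\le\max\{\lambda,\mu-1\}.$$

*If $\mu\le2/(1+\sin^2\theta)$, that is, $\lambda\ge\mu-1$, then $\|S_\mu^k\|=\lambda^k$ for all $k\ge1$.*

*Proof.* Note that $\max\{\lambda,\mu-1\}\ge0$. Let $x\in A$ be a unit vector with $S_\mu x\ne0$. Put $y=P_Bx$, $u=S_\mu x/\|S_\mu x\|$ and $h=\langle x,u\rangle$. Since $x+u\in A$ and $\langle y,x\rangle=\|y\|^2$,

$$\langle y,u\rangle\le\cos\theta\,\|y\|\|x+u\|-\|y\|^2\le\tfrac{1+h}2\cos^2\theta .$$

Consequently

$$\|S_\mu x\|=\langle(1-\mu)x+\mu y,u\rangle\le\tfrac{1+h}2\lambda+\tfrac{1-h}2(\mu-1),$$

which gives the upper bound.

For the other assertions we may assume $\lambda\ge0$. It suffices to show that a maximizer $e$ in Definition 2.2 satisfies $S_\mu e=\lambda e$. This is clear if $\cos\theta=0$. Otherwise write $P_Be=(\cos\theta)f$. Maximality gives $P_Af=(\cos\theta)e$, so $f-(\cos\theta)e$ is polar to $A$ and orthogonal to $e$. Hence

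$$S_\mu e=P_A\big(\lambda e+\mu\cos\theta\,(f-(\cos\theta)e)\big)=\lambda e.\qquad\blacksquare$$

**Definition 2.4 (upper semicomputable numbers).** A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

Every nondegenerate interval contains such numbers that are not computable.

**Corollary 2.5.** *If in Theorem 2.3 the cones are rational polyhedral and $\mu$ is rational, then $\lambda$ is algebraic and $\gamma(S_\mu)$ is upper semicomputable.*

*Proof.* By quantifier elimination over the reals, $\cos\theta$ and $\|S_\mu^k\|$ are algebraic numbers that can be computed from the data and $k$. Now use the infimum in Definition 2.1. $\blacksquare$

## 3 Ridge maps and clocks

In this section we describe a class of maps that are realized by $S_\mu$. We then construct clocks in this class.

**Definition 3.1 (ridge maps).** A *ridge map* is the gradient $G=\nabla g$ of a function

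$$g(x)=\tfrac12\langle Mx,x\rangle+\tfrac12\sum_i\alpha_i\langle a_i,x\rangle|\langle a_i,x\rangle|,$$

where the sum is finite, all data are rational, $M$ is symmetric and $\alpha_i\ge0$. With $W=\sum_i\alpha_ia_ia_i^{\mathsf T}$ we set

$$\operatorname{size}G=\max\|M\pm W\|,\qquad \nu(G)=\max_{\|x\|=1}\langle Gx,x\rangle .$$

The size refers to the given representation. A negative coefficient is absorbed by replacing $a_i$ with $-a_i$, so ridge maps are closed under rational linear combinations. The size is subadditive. It bounds the Lipschitz constant, because every derivative of $G$ lies between $M-W$ and $M+W$. Terms $\langle a,x\rangle_+^2$ are allowed, since $2t_+^2=t^2+t|t|$.

**Lemma 3.2 (realization).** *Let $\mu\in(1,2]$ be rational and $\operatorname{size}G\le\mu-1$. One can compute a rational subspace $A$ and a coordinate cone $B$ for which $S_\mu$ is isometrically conjugate to $G$. Their angle satisfies $1-\mu\sin^2\theta=\nu(G)$.*

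*Proof.* Every nonnegative rational is a sum of four rational squares. Together with the $LDL^{\mathsf T}$ factorization, this gives rational matrices $J_1,J_3$ with

$$\mu J_1^{\mathsf T}J_1=M-W+(\mu-1)\operatorname{Id},\qquad \mu J_3^{\mathsf T}J_3=\operatorname{Id}-M-W.$$

It also gives a matrix $J_2$, whose rows are nonnegative rational multiples of the $a_i$, with

$$\mu J_2^{\mathsf T}J_2=2W,\qquad \mu J_2^{\mathsf T}(J_2x)_+=2\sum_i\alpha_i\langle a_i,x\rangle_+a_i .$$

Then $Jx=(J_1x,J_2x,J_3x)$ is an isometry. Let $A$ be its range, and let $B$ be the coordinate cone with these three blocks. From $|t|=2t_+-t$ we obtain $\mu J^{\mathsf T}P_BJ=G+(\mu-1)\operatorname{Id}$. Since $P_A=JJ^{\mathsf T}$, it follows that $S_\mu J=JG$. Finally, $\langle Gx,x\rangle=1-\mu+\mu\|P_BJx\|^2$ for unit vectors $x$. $\blacksquare$

**Example 3.3 (the switch).** Let

$$H(\tau,w)=\tfrac14(\tau+w)|\tau+w|+\tfrac14(\tau-w)|\tau-w|-\tfrac12\tau|\tau| .$$

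Here $M=0$, the quadratic form of $W$ is $w^2+2\tau^2$, and

$$\partial_wH=\operatorname{sgn}(\tau w)\min\{|w|,|\tau|\},\qquad \partial_\tau H=(|w|-|\tau|)_+ .\tag{1}$$

We call the switch *unsaturated* if $|w|<|\tau|$. There $H=\tfrac12\operatorname{sgn}(\tau)w^2$, so $\tau$ acts on $w$ while $w$ does not act on $\tau$.

**Definition 3.4 (clocks).** A ridge map $G$ on $X=\mathbb R^d$ is a *clock* of period $N\ge2$ and rate $\rho>0$ if there are nonzero vectors $e_j$, $j\in\mathbb Z/N\mathbb Z$, with $Ge_j=\rho e_{j+1}$ and the following properties.

**(a)** Near each $e_j$ the map $G$ agrees with a matrix $G_j$. The number $\rho^N$ is an algebraically simple eigenvalue of $\Gamma=G_{N-1}\cdots G_0$, and all other eigenvalues have smaller modulus.

**(b)** For every $x$, the sequence $\rho^{-kN}G^{kN}x$ converges to a nonnegative multiple of some $e_j$.

Since $\Gamma$ is rational, $\rho$ is algebraic. Let $\pi$ be the linear form with $\pi\Gamma=\rho^N\pi$ and $\pi(e_0)=1$. On a product $X\times Z$ we put $\pi(x,z)=\pi(x)$.

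**Lemma 3.5 (trapping).** *Let $G$ be a clock and $\omega>0$. Let $Q$ be a continuous homogeneous map on a Euclidean space $Z$ with $Q^2=0$. There are a closed cone $\mathcal W\subset X\times Z$ with $(e_0,0)$ in its interior, and constants $\eta,C>0$ and $\rho_0\in(0,\rho)$, such that every continuous homogeneous $\widehat G$ with $\|\widehat G-G\oplus Q\|\le\eta$ satisfies the following.*

**(i)** *$\widehat G^N\mathcal W\subset\mathcal W$, and for $\xi\in\mathcal W$ and $0\le j\le N$,*

$$\|\widehat G^j\xi-\rho^j\pi(\xi)(e_j,0)\|\le\omega\rho^j\pi(\xi).$$

**(ii)** *If $\widehat G^j\xi\notin\mathcal W$ for all $j<k$, then $\|\widehat G^k\xi\|\le C\rho_0^k\|\xi\|$.*

*Proof.* Near $(e_0,0)$ we have $(G\oplus Q)^N=\Gamma\oplus0$. Choose a norm $|\cdot|$ on $\ker\pi$ in which this matrix has norm less than $\rho^N$. Set

$$\mathcal W=\{t(e_0,0)+v: v\in\ker\pi,\ |v|\le\omega't\}.$$

For small $\omega'>0$, the map $(G\oplus Q)^N$ sends $\mathcal W\setminus\{0\}$ into the interior of $\mathcal W$, and $G\oplus Q$ satisfies the estimate in (i) with $\omega/2$. Compactness gives (i) for small $\eta$.

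By (b), for each unit vector $\xi$ there is $k\ge1$ such that $(G\oplus Q)^k\xi$ either is interior to $\mathcal W$ or has norm less than $\rho^k/2$. These conditions are open. Hence there is $k_*$ such that, for small $\eta$, the same alternative holds for $\widehat G$ and every unit vector, with $k\le k_*$. Cutting an orbit into such blocks proves (ii) with $\rho_0=2^{-1/k_*}\rho$. $\blacksquare$

We call $N$ steps starting in $\mathcal W\setminus\{0\}$ a *cycle*, with *phases* $0,\dots,N-1$. We always take $\omega$ so small that $G$ acts as $G_j$ in phase $j$ and $\pi(\xi)$ is comparable to $\|\xi\|$ on $\mathcal W$.

**Proposition 3.6 (clocks of long period).** *Let $0<\rho_-<\rho_+$ and $\lambda>0$, and let $N\ge2$ be a power of two. There is a clock of period $N$ with linearly independent $e_0,\dots,e_{N-1}$ and*

$$\rho_-<\rho\le\operatorname{size}G<\rho_+,\qquad \nu(G)<\lambda.\tag{2}$$

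*Proof.* For rational $\rho\in(\rho_-,\rho_+)$, the map $t\mapsto-\rho t$ on $\mathbb R$ is a clock of period $2$ satisfying (2). Starting from it, we apply the following two steps alternately.

**Step 1: making the vectors independent.** Suppose the functions $a\mapsto\langle a,e_j\rangle_+$ are linearly independent. This holds for the initial clock. It also holds if the $e_j$ are pairwise nonparallel, since the functions then have their kinks on different hyperplanes.

Choose rational $a_1,\dots,a_N$ such that all $\langle a_i,e_j\rangle$ are nonzero and the matrix $(\langle a_i,e_j\rangle_+)$ is invertible. On $X\times\mathbb R^N$ let

$$\widehat G=\nabla\Big(g(x)+\tfrac\delta2\sum_i\big(h_i+\langle a_i,x\rangle\big)_+^2\Big),$$

where $\delta>0$ is small and rational. This map is linear on fixed conic neighborhoods of the points $(e_j,0)$, with matrices tending to $G_j\oplus0$ as $\delta\to0$. Perturbing the simple dominant eigenvalue gives $\hat\rho\to\rho$ and $\hat e_j\to(e_j,0)$ satisfying (a).

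Apply Lemma 3.5 with $Q=0$. An orbit that enters $\mathcal W$ follows these matrices from then on, and any other orbit is $o(\hat\rho^k)$. This gives (b). The $h_i$-coordinate of $\hat e_{j+1}$ is $\delta(\langle a_i,e_j\rangle_++o(1))/\rho$. So for small $\delta$ the $\hat e_j$ are independent, and (2) persists.

**Step 2: doubling the period.** Suppose the $e_j$ are independent. Fix a rational $\kappa\in(\rho,\rho_+)$. Choose a rational form $\tau=\langle u,\cdot\rangle$ with $\pi(u)\ne0$ and

$$-1<\tau(e_{N-1})<0,\qquad \tau(e_j)>(\kappa/\rho)^N\quad(0\le j\le N-2).$$

Put $\sigma=\operatorname{sgn}\pi(u)$, and on $X\times\mathbb R$ let

$$\widehat G=\nabla\big(g(x)+\sigma\kappa H(\delta\tau(x),y)\big).$$

By Example 3.3, $\|\widehat G-G\oplus0\|=O(\delta)$ and $\operatorname{size}\widehat G\le\max\{\operatorname{size}G+O(\delta^2),\kappa\}$. We apply Lemma 3.5, taking first $\omega$ and then $\delta$ small.

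After one cycle, (1) gives $|y|\le\delta(\kappa/\rho)\pi(x)$. Under this condition the switch is unsaturated in phases $0,\dots,N-2$ of the next cycle. Put $Y=|y|/\delta$ and $\ell(x)=-\kappa\tau(G_{N-2}\cdots G_0x)>0$. Since $N$ is even, each further cycle reverses the sign of $y$, and it acts by

$$x^+=\Gamma x+\delta^2\big(\kappa^NY-\ell(x)\big)_+\sigma u,\qquad Y^+=\min\{\kappa^NY,\ell(x)\}.\tag{3}$$

By Lemma 3.5(i), $\ell(x^+)\le\kappa_1^N\ell(x)$ for a fixed $\kappa_1<\kappa$. Hence, if $Y>0$, the inequality $\kappa^NY>\ell(x)$ eventually holds and then persists. From that time on, (3) is the linear map

$$\widehat\Gamma(x,Y)=\big(\Gamma x+\delta^2(\kappa^NY-\ell(x))\sigma u,\ \ell(x)\big).$$

For small $\delta$ it has a simple dominant eigenvalue $\hat\rho^N$ near $\rho^N$. The eigenvector is $(\hat e,\hat Y)$, with $\hat e$ near $e_0$ and $\hat Y=\hat\rho^{-N}\ell(\hat e)$. Applying $\pi$ gives

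$$(\hat\rho^N-\rho^N)\pi(\hat e)=\delta^2\big((\kappa/\hat\rho)^N-1\big)\ell(\hat e)\,|\pi(u)|>0 .$$

The point $(\hat e,\delta\hat Y)$ lies in $\mathcal W$ and satisfies the conditions for (3) strictly. It therefore generates a periodic sequence of $2N$ rays, near which $\widehat G$ is linear. The product of the corresponding matrices is similar to $\widehat\Gamma^2$, so (a) holds.

Orbits with $Y=0$, and orbits avoiding $\mathcal W$, are $O(\rho^k)=o(\hat\rho^k)$. All others eventually follow $\widehat\Gamma$. This proves (b). The new vectors have the form $(\hat e_j,\pm y_j)$ with independent $\hat e_j$ and $y_j\neq0$, so they are pairwise nonparallel. Again (2) persists for small $\delta$. $\blacksquare$

## 4 Networks with prescribed growth

In this section we set the gradient structure aside and construct homogeneous maps with prescribed rates.

A *stack machine* has finitely many stacks, each holding an infinite binary sequence. A step depends only on the vector of top symbols. For some vectors the machine stops. For the others, each stack is overwritten in one of two ways:

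- by a fixed sequence that is eventually zero;
- by the content of some stack, after an optional pop followed by an optional push.

A finite control can be kept in the top symbols of extra stacks. Some vectors, and the corresponding steps, are *marked*. Let $\chi_k$ be the largest number of marked steps in a run of length $k$, over **all** initial contents.

**Lemma 4.1 (prescribed frequency).** *There is a stack machine, fixed except for one constant sequence called the program, with the following property. From an algorithm presenting an upper semicomputable $a\in[0,1]$, one can compute a program for which $\chi_k/k\to a/4$.*

*Proof.* The machine has a counter $\mathsf C$, two auxiliary stacks $\mathsf D'$ and $\mathsf E$, and a stack $\mathsf D=(b_1,b_2,\dots)$ that is never changed. Put $b=\sum_i b_i2^{-i}$.

Further stacks hold a fixed universal machine, the *checker*, which receives the program and a copy of $\mathsf D$. The program searches for a partial sum of $b$ that exceeds a term of the sequence defining $a$. Thus a properly started checker halts if and only if $b>a$. When the checker halts, the whole machine stops. Otherwise there are two modes.

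*Carry mode.* If the top of $\mathsf C$ is $1$, pop $\mathsf C$ and $\mathsf D'$, push $1$ on $\mathsf E$, and advance the checker by one step. If it is $0$, change it to $1$ and enter return mode. This last step is marked if the top of $\mathsf D'$ is $1$. No other step is marked.

*Return mode.* If the top of $\mathsf E$ is $1$, pop it and push $0$ on $\mathsf C$. Otherwise *reset*: set $\mathsf E=00\cdots$ and $\mathsf D'=\mathsf D$, restart the checker, and enter carry mode.

A *round* runs from one reset to the next. Suppose $\mathsf C$ begins with exactly $i$ ones. Then the round takes $2i+2$ steps, runs the checker for $i$ steps, and contains $b_{i+1}$ marks. It adds one to $\mathsf C$, viewed as a $2$-adic integer. Any run has at most two marks outside its complete rounds.

Among $r$ consecutive rounds, the number with a given $i$ is within $1$ of $2^{-i-1}r$, and the number with $i\ge I$ is within $1$ of $2^{-I}r$. Also $\sum_{i\ge0}(2i+2)2^{-i-1}=4$. Hence, uniformly in the initial contents, $r$ rounds contain at most $(b+o(1))r$ marks and take at least $(4-o(1))r$ steps.

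Fix $a'>a$. By compactness, there is $I$ such that the checker halts within $I$ steps whenever $b\ge a'$. Such runs have at most $2^I$ complete rounds. Therefore $\limsup\chi_k/k\le a'/4$.

Conversely, start after a reset with $b=a$ and $\mathsf C=00\cdots$. This run never stops. Its first $r$ rounds contain $ar+O(\log r)$ marks and take $4r+O(\log^2r)$ steps. $\blacksquare$

A *network of type $(n,L,\Theta)$* is a map

$$\Phi(\zeta)=\big(V_L\cdots(V_2(V_1\zeta)_+)_+\cdots\big)_+$$

with rational $n\times n$ matrices satisfying $\|V_l\|\le\Theta$.

**Proposition 4.2 (prescribed growth).** *There is a fixed type with the following property. From a rational $m\in(1,2]$ and an algorithm presenting an upper semicomputable $a\in[0,1]$, one can compute a network $\Phi$ of this type with*

$$\|\Phi\zeta\|_\infty\le m\|\zeta\|_\infty\ \text{ for all }\zeta,\qquad \gamma(\Phi)=m^{a/4}.$$

*Proof.* Encode a stack $(t_1,t_2,\dots)$ by $\sum_i(2t_i+1)5^{-i}$. Put $I_0=[\frac15,\frac25]$ and $I_1=[\frac35,\frac45]$. Pushing $t$ is the affine bijection $x\mapsto(2t+1+x)/5$ from $[0,1]$ onto $I_t$, and popping is its inverse. A code with top symbol $t$ lies in the interval $I'_t$ obtained by removing $\frac1{20}$ from each end of $I_t$.

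Let the machine of Lemma 4.1 have $d$ stacks, and let $p$ range over its nonstopping vectors of top symbols. The step at $p$ is an affine map $h_p$ from $I_p=\prod_iI_{p_i}$ into $[0,1]^d$.

Any point of $[0,1]$ can be decoded by popping as long as it lies in $I_0\cup I_1$, and appending zeros if this process ends. Decoding commutes with the operations wherever they are defined. Thus every orbit segment inside the boxes $I_p$ has the same top symbols as a run of the machine.

Put $m_p=m$ if $p$ is marked, and $m_p=1$ otherwise. For $\zeta=(w,f,y)\in\mathbb R_+^{2+d}$ let

$$v_p=\sum_i\operatorname{dist}(y_i,wI_{p_i}),\qquad v'_p=\sum_i\operatorname{dist}(y_i,wI'_{p_i}).$$

Define $\Phi\zeta=(w^+,f^+,y^+)$ by

$$\begin{aligned}
w^+&=\min\Big\{mw,\ 4(w-f)_+,\ \sum_p(m_pw-40v_p)_+\Big\},\\
f^+&=\min\Big\{mw,\ 40\big(f+\min_pv'_p\big)\Big\},\\
y_i^+&=\min\Big\{mw,\ \sum_p\big(m_p\,w\,h_{p,i}(y/w)-40v_p\big)_+\Big\}.
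\end{aligned}$$

Here $w\,h_p(y/w)$ is linear in $(w,y)$. For general $\zeta$, put $\Phi\zeta=\Phi(\zeta_+)$. Using $\min\{s,t\}=s-(s-t)_+$ and padding with zeros, we obtain a network whose type depends neither on $m$ nor on the program. All outputs lie in $[0,mw]$, which gives the norm bound.

Call $\zeta$ *good* if $w>0$, $f\le w/2$ and $y/w\in I_p$ for some $p$. For $q\ne p$ we then have $v_q\ge w/5$ and $h_{q,i}(y/w)\le3$, so the terms indexed by $q$ vanish. Hence $w^+=m_pw$ and $y^+/w^+=h_p(y/w)$.

If $\zeta$ is not good, then $f^+=mw\ge w^+$, and therefore $\Phi^3\zeta=0$. If $f=0$ and $y/w$ is the code of a nonstopping configuration, then $f^+=0$. With norms induced by $\|\cdot\|_\infty$, these facts give

$$\|\Phi^{k+3}\|\le m^{\chi_k+3},\qquad \|\Phi^k\|\ge m^{\chi_k}.$$

Lemma 4.1 completes the proof. $\blacksquare$

## 5 Rates beyond the threshold

We now let a clock evaluate a network once per cycle. The data must stay small relative to the clock, although they may decay more slowly than it would on its own. We therefore let the data feed the clock.

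**Proposition 5.1 (embedding).** *Fix a type $(n,L,\Theta)$, numbers $0<\rho_-<\rho_+<c\le1$, and $\lambda>0$. There are an integer $N$, an algebraic $\rho\in(\rho_-,\rho_+)$ and a rational $m\in(1,2]$ with the following property.*

*Let $\Phi$ be a network of this type with $\|\Phi\zeta\|_\infty\le m\|\zeta\|_\infty$ for all $\zeta$. Let $\beta\in(0,\rho^N]$ be rational and put $F=\beta\Phi$. Then one can compute a ridge map $\widehat G$, with a fixed number of variables and terms, such that $\operatorname{size}\widehat G<c$, $\nu(\widehat G)<\lambda$, and*

**(i)** $\gamma(\widehat G)=\max\{\rho,\gamma(F)^{1/N}\}$;

**(ii)** *$\|\widehat G^k\|=O(\rho^k)$ if and only if $\gamma(F)<\rho^N$.*

*Proof.* Fix rationals $\kappa\in(\rho_+,c)$ and $0<\varepsilon_1<\min\{\rho_-,c-\kappa\}$. We shall choose, in this order,

$$\varepsilon,\quad N,\quad\text{the clock},\quad\omega,\quad\Lambda,\quad R,\quad\delta,\quad m .$$

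The numerical parameters are positive rationals. None of the choices depends on $\Phi$ or $\beta$.

**Step 1: the map.** Let $G=\nabla g$ be a clock from Proposition 3.6 with period $N\ge2L+3$. Call $0,\dots,2L$ the *working phases* and the others the *storage phases*. Since the $e_i$ are independent, there are rational linear forms $\tau_*,\tau_j,\tau^+,\tau^-$ on $X$ such that

- $\tau_*(e_i)>1$ for all $i$;
- $\tau_j(e_j)>1$, and $\tau_j(e_i)<-1$ for $i\ne j$;
- $1<\tau^\pm(e_i)<2$ in storage phases, and $\pm\tau^\pm(e_i)>2/\rho$ in working phases.

Choose a rational $v$ near $e_2$, so that $\pi(G_{N-1}\cdots G_2v)>0$.

The data variables are $z=(Z_0,\dots,Z_L,s)\in(\mathbb R^n)^{L+1}\times\mathbb R$. For linear forms $u,w$ in $(x,z)$ set

$$[u,w]_j=\tfrac14\sum_{\tau\in\{\tau_*,\tau_j\}}\Big(H(\delta R\tau(x),u+w)-H(\delta R\tau(x),u-w)\Big).$$

For vectors of forms, sum over the coordinates. When its switches are unsaturated, $[u,w]_j$ equals $\langle u,w\rangle$ in phase $j$ and vanishes in the other phases.

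Let $V_1,\dots,V_L$ be the matrices of $\Phi$, and put $\beta'=\beta/(\varepsilon^{2L+1}\kappa^{N-2L-1})$. Define

$$\begin{aligned}
q={}&-\tfrac12\sum_{l=1}^L\|(Z_l)_+\|^2+[Z_1,V_1Z_0]_0-\sum_{l=1}^{L-1}[Z_{l+1},V_{l+1}Z_l]_{2l}-\beta'[Z_0,Z_L]_{2L}\\
&+\Big[s,\sum_iZ_{0,i}\Big]_0+\big[s,\delta\Lambda\langle v,x\rangle\big]_1,\\
h={}&\tfrac\kappa2\sum_i\Big(H(\delta\tau^+(x),Z_{0,i})+H(\delta\tau^-(x),Z_{0,i})\Big),\\
\widehat G={}&\nabla(g+h+\varepsilon q).
\end{aligned}$$

If $\beta'\le1$, Example 3.3 bounds $\operatorname{size}\nabla q$ by a constant depending only on the type, plus $O(\delta^2)$. We can therefore fix $\varepsilon\le1$, independently of $N$, so that $\operatorname{size}(\varepsilon\nabla q)\le\varepsilon_1$ for small $\delta$. Next fix $N$ so large that

$$\varepsilon^{2L+1}\kappa^{N-2L-1}\ge\rho_+^N,\qquad \varepsilon_1^{N-2L-1}\le\rho_-^N/4.\tag{4}$$

The first inequality ensures $\beta'\le1$. For small $\delta$ we have $\operatorname{size}\nabla(g+h)\le\kappa$, and so $\operatorname{size}\widehat G\le\kappa+\varepsilon_1<c$.

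Let $Qz=(0,-\varepsilon(Z_1)_+,\dots,-\varepsilon(Z_L)_+,0)$. Then $Q^2=0$ and $\langle Qz,z\rangle\le0$. By (1), $\|\widehat G-G\oplus Q\|=O(\delta)$. Thus for small $\delta$ we have $\nu(\widehat G)<\lambda$, and Lemma 3.5 applies.

For a cycle starting at $(x,z)$ write $T=\pi(x)$, and mark its end values by a superscript $+$. Take $\omega$ so small that $T^+\ge\rho^NT/2$, and that the inequalities listed above remain true when $e_i$ is replaced by the clock variable after $i$ steps divided by $\rho^iT$, for $0\le i\le N$.

**Step 2: removing arbitrary initial data.** Call a state in $\mathcal W$ *clean* if

$$Z_1=\dots=Z_L=0,\qquad s=0,\qquad \|Z_0\|_\infty\le\delta\min\{|\tau^+(x)|,|\tau^-(x)|\}.$$

We show that every nonzero orbit in $\mathcal W$ becomes clean after a bounded number of cycles. The constants $c_1,c_2,c_3$ below are independent of $R$ and $\delta$.

By (1) and the Lipschitz bound, the $z$-component of $\varepsilon\nabla q$ has norm at most $\varepsilon_1\|z\|+c_1\delta T$. That of $\nabla h$ has norm at most $\kappa\|z\|$ in every phase, and at most $2\sqrt n\,\delta T$ in storage phases. Hence (4) gives

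$$\frac{\|z^+\|}{T^+}\le\frac12\,\frac{\|z\|}T+c_2\delta .$$

So after a bounded number of cycles $\|z\|\le c_3\delta T$. We take $c_3$ large enough that clean states also satisfy this bound.

Throughout a cycle starting from such a state, the second arguments of the switches in $q$ are at most a constant times $\delta T$. Choose $R$ so large that these switches are all unsaturated. The last two storage phases then erase $Z_1,\dots,Z_L$ and $s$. The last one also gives

$$\|Z_0^+\|_\infty\le2\delta\rho^{N-1}T<\delta|\tau^\pm(x^+)|.$$

Thus the next state is clean, and so is the state at the end of every later cycle.

**Step 3: a clean cycle.** Start from a clean state with $Z_0=\zeta$. The gradient of $h$ vanishes in phase $0$, and also in the other working phases, at whose start $Z_0=0$. The registers evolve as follows.

- Phase $0$ gives $Z_0=0$, $Z_1=\varepsilon V_1\zeta$ and $s=\varepsilon\sum_i\zeta_i$.
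- Phase $2l-1$ replaces $Z_l$ by $-\varepsilon(Z_l)_+$.
- For $1\le l<L$, phase $2l$ puts $-\varepsilon V_{l+1}Z_l$ into the empty register $Z_{l+1}$ and erases $Z_l$.
- Phase $2L$ erases $Z_L$ and gives $Z_0=\beta'\varepsilon^{2L+1}\Phi\zeta$.

In addition, phase $1$ adds $\varepsilon^2\delta\Lambda(\sum_i\zeta_i)v$ to the clock variable. It also overwrites $s$, and that value is erased in phase $2$ without being read.

A storage phase replaces each coordinate $w\ge0$ of $Z_0$ by $\frac\kappa2\sum_\pm\min\{w,\delta\tau^\pm(x)\}$. These coordinates never exceed $2\|\zeta\|_\infty$. Therefore

$$0\le\zeta^+\le F\zeta,\qquad\text{and}\qquad \zeta^+=F\zeta\ \text{ if }\ 2\|\zeta\|_\infty\le\delta\rho^NT.\tag{5}$$

Apart from phase $1$, only $h$ perturbs the clock. By (1), its contribution to $T^+$ is at most $c_4\delta\|\zeta\|_\infty$ in absolute value, with $c_4$ independent of $\Lambda$, $R$ and $\delta$. By the choice of $v$, a sufficiently large $\Lambda$ thus gives

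$$\delta\|\zeta\|_\infty\le T^+-\rho^NT\le c_5\|\zeta\|_\infty\qquad(\zeta\ge0).\tag{6}$$

**Step 4: saturation ends.** Consider consecutive clean cycles, with values $(T_k,\zeta_k)$ and $\zeta_0\ge0$. By (5), $\|\zeta_{k+1}\|_\infty\le m\rho^N\|\zeta_k\|_\infty$. With (6) this yields

$$\delta\rho^NT_k\ge\delta^2\sum_{i=1}^k\rho^{iN}\|\zeta_{k-i}\|_\infty\ge\delta^2\|\zeta_k\|_\infty\sum_{i=1}^km^{-i}.$$

Fix an integer $k_0>2/\delta^2$. Choose $m\in(1,2]$ so close to $1$ that $\sum_{i=1}^{k_0}m^{-i}\ge2/\delta^2$. Then (5) gives $\zeta_{k+1}=F\zeta_k$ for all $k\ge k_0$.

**Step 5: the rate.** Until an orbit enters $\mathcal W$, it obeys Lemma 3.5(ii). A bounded number of steps later, it obeys $\zeta^+=F\zeta$ and (6) forever. Since $T$ is comparable to the norm on $\mathcal W$,

$$\|\widehat G^k\|\le c_6\,\rho^k\sum_{0\le i\le k/N}\rho^{-iN}\|F^i\|.\tag{7}$$

For a lower bound, start from the clean state $\xi$ with $x=e_0$ and $Z_0=\zeta\ge0$. If $\|\zeta\|$ is below a fixed positive bound, the condition in (5) also holds during the first $k_0$ cycles. Hence

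$$\|\widehat G^{kN}\xi\|\ge c_7\,\rho^{kN}\Big(1+\sum_{0\le i<k}\rho^{-iN}\|F^i\zeta\|\Big)\tag{8}$$

with $c_7>0$. Since $F$ takes values in $\mathbb R^n_+$, restricting it to that cone does not change its rate. So (7) and (8) prove (i), and (7) proves the "if" part of (ii).

Finally, suppose $\|\widehat G^k\|=O(\rho^k)$. By (8) and homogeneity, the function $\Omega(\zeta)=\sum_{i\ge0}\rho^{-iN}\|F^i\zeta\|$ satisfies $\|\zeta\|\le\Omega(\zeta)\le c_8\|\zeta\|$ on $\mathbb R^n_+$. Then

$$\Omega(\rho^{-N}F\zeta)=\Omega(\zeta)-\|\zeta\|\le(1-1/c_8)\,\Omega(\zeta),$$

and so $\gamma(F)<\rho^N$. $\blacksquare$

We can now determine all possible rates.

**Theorem 5.2 (classification of rates).** *Let $\mu\in(1,2]$ and $\theta\in(0,\pi/2]$. Suppose that $\mu$ and $\sin^2\theta$ are rational and that $\lambda=1-\mu\sin^2\theta$ satisfies $0<\lambda<\mu-1$. For a real number $\gamma$ the following are equivalent.*

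**(i)** *$\gamma=\gamma(S_\mu)$ for two rational polyhedral cones with angle $\theta$, in some dimension.*

**(ii)** *The same holds with $A$ a rational subspace and $B$ a coordinate cone.*

**(iii)** *$\gamma$ is upper semicomputable and $\lambda\le\gamma\le\mu-1$.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2.3 and Corollary 2.5. Assume (iii) and put $c=\mu-1$. By Lemma 3.2, it suffices to find a ridge map with size at most $c$, with $\nu=\lambda$, and with rate $\gamma$.

**Case 1:** $\gamma=c$. Take the matrix $\operatorname{diag}(-c,\lambda)$.

**Case 2:** $\gamma<c$. Choose $\gamma<\rho_-<\rho_+<c$, and apply Proposition 5.1 to the type in Proposition 4.2. Choose a rational $\beta$ and define $\rho_1>0$ so that

$$\beta<\rho^N<\beta m^{1/4}=\rho_1^N.\tag{9}$$

There is a rational $t\in(0,1)$ with $\rho\le\gamma/t\le\rho_1$. Define $a\in[0,1]$ by $\beta m^{a/4}=(\gamma/t)^N$. It is a computable increasing function of $\gamma$, and hence upper semicomputable.

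Propositions 4.2 and 5.1 now give $\widehat G$ with rate $\gamma/t$. The direct sum of $t\widehat G$ and multiplication by $\lambda$ on $\mathbb R$ has the required properties. $\blacksquare$

For matrices, attainment is decided by semisimpleness [1]. Every linear piece of a ridge map is symmetric, so all its eigenvalues are semisimple. Nevertheless there is no effective criterion for attainment.

**Theorem 5.3 (undecidability).** *Let $\mu,\theta,\lambda$ be as in Theorem 5.2, and let $\lambda<\rho_-<\rho_+<\mu-1$. There are algebraic numbers $\rho<\rho_1$ in $(\rho_-,\rho_+)$, a coordinate cone $B$, and two computable sequences $(A_i)$ and $(A'_i)$ of rational subspaces, all at angle $\theta$ to $B$, such that the following hold.*

**(i)** *The rate of $S_\mu$ for $(A_i,B)$ is $\rho$ if the $i$-th Turing machine halts, and $\rho_1$ otherwise.*

**(ii)** *The rate of $S_\mu$ for $(A'_i,B)$ is $\rho$ for every $i$. It is attained if and only if the $i$-th Turing machine halts.*

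*Proof.* Use Proposition 5.1 with $c=\mu-1$, and choose $\beta$ as in (9). Decreasing $m$ beforehand ensures $\rho_1<\rho_+$. Let $a_*\in(0,1)$ be the computable number with $\beta m^{a_*/4}=\rho^N$.

If the $i$-th machine halts, let $a=0$. Otherwise let $a=1$ for (i), and $a=a_*$ for (ii). These numbers are upper semicomputable uniformly in $i$: output upper approximations to $1$ or $a_*$ while running the machine, and output $0$ once it halts.

In the halting case $\gamma(F)=\beta<\rho^N$. In the other case $\gamma(F)$ equals $\rho_1^N$ for (i), and $\rho^N$ for (ii). Proposition 5.1 gives both assertions for $\widehat G$. Adjoining the scalar block $\lambda<\rho$ changes neither the rate nor its attainment.

Now apply Lemma 3.2. The numbers of variables and terms are fixed, so after padding with zero rows the cone $B$ is the same for all these pairs. $\blacksquare$

The construction also applies to the gradient method with its classical optimal step size.

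**Corollary 5.4 (gradient descent).** *Let $0<\ell_0<\ell_1$ be rational. Consider, in all dimensions, the functions*

$$f(x)=\tfrac12\|(E_1x)_+\|^2+\tfrac12\|E_2x\|^2$$

*with rational matrices satisfying $E_2^{\mathsf T}E_2\succeq\ell_0\operatorname{Id}$ and $E_1^{\mathsf T}E_1+E_2^{\mathsf T}E_2\preceq\ell_1\operatorname{Id}$. The rates of the maps $\operatorname{Id}-\frac2{\ell_0+\ell_1}\nabla f$ are exactly the upper semicomputable numbers in $\big[0,\frac{\ell_1-\ell_0}{\ell_1+\ell_0}\big]$.*

*Proof.* Put $c=\frac{\ell_1-\ell_0}{\ell_1+\ell_0}$ and $t=\frac2{\ell_0+\ell_1}$. The map $\operatorname{Id}-t\nabla f$ is $c$-Lipschitz, and its rate is upper semicomputable as in Corollary 2.5.

Conversely, each upper semicomputable $\gamma\in[0,c]$ is the rate of a ridge map $G$ of size at most $c$. For $\gamma=0$ take $G=0$. Otherwise use the proof of Theorem 5.2 with $\mu=1+c$ and a small rational $\lambda$. We have

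$$x-Gx=(\operatorname{Id}-M-W)x+2\sum_i\alpha_i\langle-a_i,x\rangle_+(-a_i).$$

As in Lemma 3.2, this equals $t\nabla f(x)$ for rational matrices with $tE_2^{\mathsf T}E_2=\operatorname{Id}-M-W$ and $tE_1^{\mathsf T}E_1=2W$. The two matrix inequalities follow from $\|M\pm W\|\le c$. $\blacksquare$

## 6 Conclusion

For two cones meeting only at the origin, the subspace formula for the rate of $S_\mu$ holds up to $\mu=2/(1+\sin^2\theta)$. Beyond this threshold, for rational data with $\mu\le2$ and $\mu\sin^2\theta<1$, the elementary bounds and upper semicomputability are the only restrictions on the rate, and attainment is undecidable. An effective exact theory for over-relaxed projections onto polyhedra therefore needs further hypotheses, such as identification.

Our examples have large dimension, all their constraints are active at the solution, and the results concern exact arithmetic. We make no claim about generic instances. We have not classified the rates at a prescribed angle with $\mu\sin^2\theta\ge1$, nor treated the case where $B$ is the nonnegative orthant itself.
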